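# FAST-FORWARDING INTERIOR POINT TRAJECTORIES FROM A CENTRED START: A POLYNOMIAL TIME ALGORITHM AND A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the state of a first-order interior point method at a distant time can be computed without running the method. For convex quadratic programming over the unit box, consider the model $\dot x=-X^{2\gamma}(I_n-X)^{2\gamma}(Qx+c)$, started at the centre, with a fixed rational $\gamma\ge\frac12$. If $\gamma=1$, we compute $x(T)$ to $p$ bits in time polynomial in $p$ and in the binary lengths of $Q$, $c$ and $T$. For every other $\gamma$ this task is PSPACE-hard. The algorithm extends to logarithmic barriers on bounded polytopes and spectrahedra, with a well-centred start and an objective compatible with the barrier to all orders. In this setting it also computes the $N$th iterate of mirror descent, and of first-order affine scaling with short steps, in time polynomial in $\log N$. The step size must be constant and satisfy the relative smoothness bound. Without centring, the case $\gamma=1$ is PSPACE-hard as well.

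**Key words:** *convex quadratic programming, continuous trajectory, affine scaling, mirror descent, computational complexity*

**Mathematics Subject Classification:** *90C20, 90C51, 90C60, 37N40*

## 1 Introduction

Consider the box constrained convex quadratic program

$$\min\ q(x)=\tfrac12x^TQx+c^Tx\quad s.t.\quad 0\le x\le e,\tag{$P_1$}$$

where $Q\succeq0$. Building on a search direction of Tseng, Bomze and Schachinger [22], Yue, Liao and Qian [23] introduced the model

$$\frac{dx}{dt}=-X^{2\gamma}(I_n-X)^{2\gamma}(Qx+c),\qquad x(0)=x^0,\quad 0<x^0<e,\tag{1.1}$$

where $X=diag(x)$ and $\gamma\ge\frac12$. The exponent $\gamma=\frac12$ corresponds to the entropy, and $\gamma=1$ to Dikin's affine scaling [10]. By [23], the trajectory converges to an optimal solution for every $\gamma$, so convergence does not separate the exponents. That paper also distinguishes between finding the limit and tracking the trajectory. We study the cost of tracking. For ill-conditioned data, the trajectory can still be far from its limit at times exponential in the input length, so step-by-step simulation is not a polynomial algorithm.

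The same question arises when a convex function $f$ is minimized over a convex body $K$ with a barrier $F$. With $H=\nabla^2F$, the trajectory [2] and its two usual discretizations are

$$\frac{dx}{dt}=-H(x)^{-1}\nabla f(x),\tag{1.2}$$

$$x_{k+1}=x_k-hH(x_k)^{-1}\nabla f(x_k),\tag{1.3}$$

$$\nabla F(x_{k+1})=\nabla F(x_k)-h\nabla f(x_k),\tag{1.4}$$

all started at $x^0$. The Euler scheme (1.3) is first-order affine scaling, the algorithm of [23] with a constant step. Scheme (1.4) is mirror descent [4, 13]. Convergence rates for logarithmic barriers are given in [9, 13], and qualitative results on definable gradient trajectories in [11]. These results do not determine the state at a given time. For that problem, three lines of work are relevant.

(i) For linear $f$, the trajectory is a shifted central path [1, 5], so each of its points solves a convex program. For quadratic $f$ and constant $H$, the iteration is affine and repeated squaring applies. Neither argument covers (1.1).

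(ii) General solvers for polynomial ODEs are polynomial in the number of correct bits, but their running time bounds grow at least linearly in $T$ [17].

(iii) Symmetric Hopfield networks [19] and online gradient descent [8] can simulate polynomial space computations, so they are not expected to admit shortcuts.

In this paper, we

(a) compute $x(T)$ in (1.2), and $x_N$ in (1.3) and (1.4), to $p$ bits in time polynomial in $p$ and the input length, with $T$ and $N$ written in binary (Theorem 2.10). We assume a bounded domain, a well-centred start, the derivative bounds (2.1) and efficiently computable derivatives. The discrete schemes need $h\nabla^2f\preceq H$, and (1.3) also needs $h$ times the initial optimality gap to be below an absolute constant;

(b) show that, unless P = PSPACE, $\gamma=1$ is the only rational exponent for which (1.1), started at the centre, admits such an algorithm (Theorem 3.3); and

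(c) show that the centring hypothesis cannot be removed, unless P = PSPACE (Theorem 3.3).

Result (a) covers convex quadratics, Poisson likelihoods and D-optimal design over bounded polytopes and spectrahedra. We know of no earlier algorithm with this complexity, even for quadratics on a box.

The proof of (a) borrows three ideas from parabolic equations: analyticity in time through maximal regularity [3], discrete maximal regularity [7], and high degree approximation on geometric meshes [18]. We combine them with a calculus of binomially weighted differences and with a bound on the speed of the iterates.

Section 2 develops the algorithm, Section 3 proves the hardness results, and Section 4 contains closing remarks. Throughout, $e$ is the vector of ones, $\|\cdot\|$ is the 2-norm, and $\|u\|_x=(u^TH(x)u)^{1/2}$. Running times are in the Turing model.

## 2 A Polynomial Time Algorithm for Affine Scaling Trajectories

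A convex $C^\infty$ function $\varphi$ on $\operatorname{int}K$ is called *compatible with $F$ to all orders* if, for all interior $x$ and all $j\ge1$,

$$|\varphi^{(j+2)}(x)[w,w',u_1,\dots,u_j]|\le(j+1)!\,|w|_{\varphi,x}\,|w'|_{\varphi,x}\prod_{i=1}^j\|u_i\|_x,\tag{2.1}$$

where $|w|_{\varphi,x}^2=w^T\nabla^2\varphi(x)w$. The case $j=1$ is a form of the compatibility condition in [16].

**Assumption 2.1.**

(i) *$K\subset R^n$ is a convex body contained in the ball $\|x\|\le2^L$, and $F$ is a $\nu$-self-concordant barrier for $K$, with $n,\nu\le L$. Both $F$ and $f$ satisfy (2.1), and $\nabla^2f\preceq2^LH$.*

(ii) *At a rational interior point, the Hessians of $F$ and $f$ can be computed exactly, and their gradients to $p$ bits, in time polynomial in $L$, $p$ and the length of the point.*

(iii) *The interior point $x^0$ is rational of length at most $L$, and an integer $\sigma$ is given such that $\nabla F(x^0)^T(x^0-z)\le\sigma$ for all $z\in K$.*

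A start is *well centred* when $\sigma$ is polynomially bounded. At the analytic centre, $\sigma=0$.

**Example 2.2.** Let $S(x)$ be an affine symmetric matrix function that is positive definite on $\operatorname{int}K$. The derivative of $-\log\det S$ of order $j+2$ is, up to sign, a sum of $(j+1)!$ traces of products of matrices $S^{-1/2}S'[u]S^{-1/2}$. Each such matrix has spectral norm at most $\|u\|_x$, because $K$ contains the unit ball of $\|\cdot\|_x$ about $x$. Bounding the factors for $w,w'$ in the Frobenius norm gives (2.1).

Thus the logarithmic barriers of polytopes and spectrahedra are admissible. By the Cauchy–Schwarz inequality, $f$ may be a convex quadratic plus any nonnegative combination of such functions $-\log\det S$. Linear equality constraints are handled by parametrizing the affine hull.

Model (1.1) with $\gamma=1$ is (1.2) for

$$F(x)=\sum_iF_1(x_i),\qquad F_1(\xi)=(2\xi-1)\log\frac{\xi}{1-\xi}.$$

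Indeed, with $a=\xi(1-\xi)$ we have $F_1''=a^{-2}$ and $a|F_1'|\le2$. The power series of

$$F_1''(\xi+u)/F_1''(\xi)=(1+u/\xi)^{-2}(1-u/(1-\xi))^{-2}$$

is majorized by that of $(1-u/a)^{-2}$, which gives (2.1). We may take $\nu=4n$, and $\sigma=0$ at $x^0=e/2$.

Write $D(z,x)=F(z)-F(x)-\nabla F(x)^T(z-x)$.

**Lemma 2.3** ([15, Chapter 4], [16, Chapter 2]). *Let $x$ be interior and $r=\|z-x\|_x$.*

(i) *If $r<1$, then $z$ is interior and $(1-r)^2H(x)\preceq H(z)\preceq(1-r)^{-2}H(x)$.*

(ii) *If $z$ is interior, then $(\nabla F(z)-\nabla F(x))^T(z-x)\ge r^2/(1+r)$ and $D(z,x)\ge r-\log(1+r)$.*

(iii) *If $z\in K$ and $0\le\alpha<1$, then $\nabla F(x)^T(z-x)\le\nu$ and $F(x+\alpha(z-x))\le F(x)-\nu\log(1-\alpha)$.*

Part (i) gives $\|u\|\le2^L\|u\|_x$. Applying (ii) and (iii) with the midpoint of $x$ and $z$ gives

$$\|z-x\|_x\le2\nu+2+\nabla F(x)^T(x-z)\qquad(z\in K).\tag{2.2}$$

In particular, $\sigma=\lceil2\nu+2\rceil$ is valid whenever the Newton decrement of $F$ at $x^0$ is at most $\frac12$.

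In this section, $C$ and the constants in $O(\cdot)$ are absolute. In Subsections 2.1–2.3 we replace $f$ by $hf$, so that $h=1$, and we assume

$$\nabla^2f\preceq\omega H\quad\text{on }\operatorname{int}K,\qquad0<\omega\le1.$$

Let $\Phi$ denote one step of (1.3) or (1.4). The latter is well defined because $\nabla F$ maps $\operatorname{int}K$ bijectively onto $R^n$. Put $f^*=\inf f$ and $V(x)=\|H(x)^{-1}\nabla f(x)\|_x$.

### 2.1 Speed and stability of the iterates

**Lemma 2.4.** *There are absolute constants $c_0>0$ and $c_1\in(0,\frac14]$ with the following properties. If $V=V(x)\le c_1$ and $r=\|y-x\|_x\le c_1$, then $\Phi(x)$ is interior, $V(y)\le C(V+r)$, and*

$$f(\Phi(x))\le f(x)-\tfrac14V^2,\qquad V(\Phi(x))\le V+CV^2,\tag{2.3}$$

$$\|\Phi(y)-\Phi(x)\|_{\Phi(x)}\le(1+CV+C\omega r)\,r.\tag{2.4}$$

*Moreover, every interior $x$ satisfies $V(x)\le2(f(x)-f^*)+\omega$, and $V(x)\le c_1$ if $f(x)-f^*\le c_0$.*

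*Proof.* Choose coordinates with $x=0$ and $H(0)=I$. Put $M=\nabla^2f(0)$, so that $0\preceq M\preceq\omega I$. By (2.1),

$$\nabla f(y)=\nabla f(0)+My+O(\omega r^2).$$

This gives the bound on $V(y)$.

We have $\Phi(y)=y+W(y,-\nabla f(y))$, where $W(y,s)$ is $H(y)^{-1}s$ for (1.3) and $(\nabla F)^{-1}(\nabla F(y)+s)-y$ for (1.4). For small $y$ and $s$, Lemma 2.3 gives in both cases

$$W=O(\|s\|),\qquad\partial_yW=O(\|s\|),\qquad\partial_sW(0,s)=I+O(\|s\|).$$

For (1.4) this uses $\partial_sW=H(y+W)^{-1}$ and $\partial_yW=H(y+W)^{-1}H(y)-I$. It follows that

$$\Phi(0)=-\nabla f(0)+O(V^2),\qquad\Phi(y)-\Phi(0)=(I-M)y+O((V+\omega r)r).$$

Hence $f(\Phi(0))\le f(0)-\frac12V^2+O(V^3)$ and $\nabla f(\Phi(0))=(I-M)\nabla f(0)+O(V^2)$. Now $\|I-M\|\le1$, and passing to the norm at $\Phi(0)$ costs a factor $1+O(V)$. This proves (2.3) and (2.4).

Finally, a move of length $\rho<1$ against the gradient gives

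$$f(x)-f^*\ge\rho V(x)-\frac{\omega\rho^2}{2(1-\rho)^2}.$$

The last two claims follow from $\rho=\frac12$ and $\rho=c_1$, with $c_0=c_1^2/9$. □

Fix $N\ge1$ and a number $\Theta\ge2+N(\omega+f(x^0)-f^*)$. Put

$$A=\lceil1+\sigma+\nu\log\Theta\rceil,\qquad V_k=V(x_k).$$

For (1.3) we assume $f(x^0)-f^*\le c_0$ and set $k_0=0$. For (1.4), $k_0$ is a sufficiently large absolute multiple of $A$.

**Lemma 2.5.** *For $k_0\le k\le N$ we have $V_k\le\min\{c_1,\,CA/(k+1)\}$. Furthermore, $\sum_{k_0\le k<N}V_k\le CA\log\Theta$.*

*Proof.* We use a shifted comparison point, as in [9, 13]. Choose an interior $x'$ with $f(x')\le f^*+1/N$, and let $z=x'+(x^0-x')/\Theta$. Then $f(z)\le f^*+2/N$, and Lemma 2.3(iii) gives $D(z,x^0)\le A$. We claim that $f(x_k)$ is nonincreasing and

$$f(x_k)-f^*\le CA/k\qquad(1\le k\le N).\tag{2.5}$$

For (1.4), this follows from [13, Theorem 3.1]: if $\nabla^2f\preceq H$, then the values are nonincreasing and $f(x_k)-f(z)\le D(z,x^0)/k$.

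For (1.3), Lemma 2.4 applies inductively. It gives monotonicity and $\sum V_j^2\le4c_0$. Put $E_j=1+D(z,x_j)$. Then

$$E_{j+1}-E_j=D(x_j,x_{j+1})-(\nabla F(x_{j+1})-\nabla F(x_j))^T(z-x_j).$$

The first term is $O(V_j^2)$. The gradient difference is $-\nabla f(x_j)+O(V_j^2)$ in the dual local norm. Also $\|z-x_j\|_{x_j}\le2E_j$ by Lemma 2.3(ii). By convexity,

$$E_{j+1}\le(1+CV_j^2)E_j-(f(x_j)-f(z)).$$

If $f(x_k)>f(z)$, iterating this inequality gives $k(f(x_k)-f(z))\le CE_0$. Thus (2.5) holds in all cases.

By the choice of $k_0$ and Lemma 2.4, $V_k\le c_1$ for $k_0\le k\le N$. This already gives the stated bound for $k\le2k_0$. Let $k>2k_0$, $V_k>0$ and $l=\lfloor k/2\rfloor$. By (2.3), $1/V_{k-i}\le1/V_k+Ci$ for $i\le l$. Therefore

$$4(f(x_{k-l})-f^*)\ge\sum_{i=0}^lV_{k-i}^2\ge\int_0^{l+1}\frac{ds}{(1/V_k+Cs)^2}\ge\frac{V_k}{C}-\frac1{C^2(l+1)}.$$

Together with (2.5), this bounds $V_k$. Lemma 2.4 also gives $V_k\le2\Theta/N$. To bound the sum, use this estimate for $k+1\le N/\Theta$ and the first estimate for larger $k$. □

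**Lemma 2.6.** *There is $\Gamma=\Theta^{CA}$ such that $H(x_k)\preceq\Gamma H(x_{k_0})$ for $k_0\le k\le N$, and such that the following holds. Let $\hat x_{k_0},\dots,\hat x_k$ be interior points, $k\le N$, and put*

$$\varepsilon=\|\hat x_{k_0}-x_{k_0}\|_{x_{k_0}}+\sum_{j=k_0}^{k-1}\|\hat x_{j+1}-\Phi(\hat x_j)\|_{\hat x_j}.$$

*If $\Gamma\varepsilon\le c_1/\Theta$, then $\|\hat x_k-x_k\|_{x_k}\le\Gamma\varepsilon$.*

*Proof.* The first claim follows from Lemmas 2.3(i) and 2.5. Let $r_j=\|\hat x_j-x_j\|_{x_j}$. While $r_j\le c_1/\Theta$, (2.4) gives

$$r_{j+1}\le(1+CV_j+C\omega/\Theta)r_j+C\|\hat x_{j+1}-\Phi(\hat x_j)\|_{\hat x_j}.$$

Since $N\omega\le\Theta$, the product of the growth factors is at most $\exp(CA\log\Theta)$. The second claim follows by induction. □

Thus errors are amplified by only polynomially many bits. It remains to take many steps at once.

### 2.2 A calculus of weighted differences

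Fix an integer $\ell\ge1$, an inner product norm $|\cdot|$ on $R^n$, and a self-adjoint operator $M$ with $0\preceq M\preceq I$. Put $B=M^{1/2}$. We consider paths $u=(u_0,\dots,u_\ell)$ with $u_0=0$ and forcing terms $b=(b_0,\dots,b_{\ell-1})$. All sequences are extended by zero to negative indices.

For a sequence with $a_0=0$, let $[a]_\alpha=\max_{j<k}|a_k-a_j|/(k-j)^\alpha$. Define

$$\|u\|_{\mathcal U}=\max\{[u]_1,[Bu]_{1/2}\},\qquad\|b\|_{\mathcal F}=\inf\{\|b'\|_\infty+[a]_{1/2}:\ b=b'+Ba,\ a_0=0\}.$$

Delaying a sequence increases none of these norms.

Let $\Delta$ and $\bar\Delta$ be the forward and backward differences. The central objects are the operators

$$(Z_ia)_k=\binom ki(\bar\Delta^ia)_k\quad(i\ge0),\qquad Z_{-1}=0.$$

They satisfy

$$Z_j(ab)_k=\sum_{i=0}^j(Z_ia)_k(Z_{j-i}b)_{k-i},\qquad\Delta Z_i=(Z_i+Z_{i-1})\Delta.\tag{2.6}$$

The first identity holds for any bilinear product. It follows from the discrete Leibniz rule and $\binom kj\binom ji=\binom ki\binom{k-i}{j-i}$. The second follows from Pascal's rule.

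For each of the above norms, define its *analytic version* by

$$\|a\|^\sharp=\sum_{i\ge0}2^{-i}\|Z_ia\|.$$

By the first identity, every estimate for a pointwise multilinear expression in the norms $\|\cdot\|_\infty$, $[\cdot]_{1/2}$, $[\cdot]_1$ also holds for their analytic versions, with the same constant. By the second, $\|\Delta u\|_\infty^\sharp\le2[u]_1^\sharp$.

Let $u=\mathcal Rb$ denote the solution of $\Delta u+Mu=b$ with $u_0=0$.

**Lemma 2.7.** *$\|\mathcal Rb\|_{\mathcal U}\le2n\|b\|_{\mathcal F}$ and $\|\mathcal Rb\|^\sharp_{\mathcal U}\le6n\|b\|^\sharp_{\mathcal F}$.*

*Proof.* The spectral projections of $M$ contract all the norms. It therefore suffices to obtain the constants 2 and 6 when $M=\lambda I$. For $\lambda>0$,

$$(\lambda\mathcal Ra)_k=\sum_{j\ge1}\lambda(1-\lambda)^{j-1}a_{k-j}$$

is an average of delays, with mean delay $1/\lambda$.

If $u=\mathcal Rb'$, then $\lambda\|u\|_\infty\le\|b'\|_\infty$, so $[u]_1\le2\|b'\|_\infty$. Multiplying the two resulting bounds on an increment gives $\lambda|u_k-u_j|^2\le4(k-j)\|b'\|_\infty^2$.

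If $u=\mathcal R(\sqrt\lambda a)$ with $\lambda>0$, then $[\sqrt\lambda u]_{1/2}\le[a]_{1/2}$. By Jensen's inequality,

$$|\Delta u_k|\le\sqrt\lambda\sum_{j\ge1}\lambda(1-\lambda)^{j-1}|a_k-a_{k-j}|\le[a]_{1/2}.$$

This proves the first estimate.

For $u=\mathcal Rb$, (2.6) gives $Z_iu=\mathcal R(Z_ib+Z_{i-1}b)-\lambda\mathcal RZ_{i-1}u$. Hence

$$\|Z_iu\|_{\mathcal U}\le2\|Z_ib\|_{\mathcal F}+2\|Z_{i-1}b\|_{\mathcal F}+\|Z_{i-1}u\|_{\mathcal U}.$$

Multiplying by $2^{-i}$ and summing proves the second estimate. □

The next lemma shows that a sequence of bounded analytic norm can be recovered from few samples.

**Lemma 2.8.** *For each $d\ge1$ there is a linear interpolation operator $\mathcal I$, constructible in time polynomial in $d$ and $\log\ell$, such that $\mathcal Ib$ consists of $O(d^3+\log\ell)$ polynomial pieces of degree at most $d$, and*

$$\|\mathcal Ib\|_\infty\le6d\|b\|_\infty,\qquad\|\mathcal Ib\|_{\mathcal F}\le25d^3\|b\|_{\mathcal F},\qquad\|\mathcal Ib-b\|_\infty\le7d\,2^{-d}\|b\|^\sharp_\infty.$$

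*Proof.* Starting from $k=\ell-1$, cut off consecutive blocks $[k-w,k]$. Take $w=\lfloor k/4\rfloor$ while this is at least $12d^3$, and $w=1$ afterwards. On the unit blocks, keep the values of $b$.

On a long block, interpolate at $d+1$ integers of the block that lie within distance one of its Chebyshev extreme points, including both endpoints. The Chebyshev points have Lebesgue constant at most $1+\frac2\pi\log(d+1)\le3d$ [21, Chapter 15]. By Markov's inequality, a polynomial $P$ of degree at most $d$ has $\|P'\|_\infty\le2d^2\|P\|_\infty/w$ on the real interval. Consequently

$$\|P\|_\infty\le3d\max_{\rm nodes}|P|+\tfrac12\|P\|_\infty.$$

So the nodes are distinct and the first bound holds.

Apply that bound and Markov's inequality to $a-a_k$. Within a block this gives $[\mathcal Ia]_{1/2}\le12d^3[a]_{1/2}$. Interpolation is exact at block endpoints, so the constant $25d^3$ works across blocks. Since $\mathcal I$ commutes with $B$, the second bound follows.

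For $0\le j\le k/4$, Newton's formula reads

$$b_{k-j}=\sum_{i\le j}(-1)^i\binom ji\binom ki^{-1}(Z_ib)_k,$$

and the quotient of binomial coefficients is at most $4^{-i}$. Truncation at $i=d$ gives a polynomial in $j$ with error at most $2^{-d}\|b\|_\infty^\sharp$. The third bound now follows from the first. □

### 2.3 Computation of one long jump

**Theorem 2.9.** *There is an absolute constant $c_2>0$ such that the following holds. Let $y$ be a rational interior point, let $d\ge C\log(2n\ell)$, and suppose that*

$$\ell\,V(y)\le\eta:=c_2/(n^2d^3).$$

*Then $\|\Phi^k(y)-y\|_y\le\frac14$ for $k\le\ell$, and $\Phi^\ell(y)$ can be computed within $2^{-d/2}$ in $\|\cdot\|_y$, in time polynomial in $d$ and in the lengths of $y$ and the data.*

*Proof.* We use Subsection 2.2 with $|\cdot|=\|\cdot\|_y$ and $M=H(y)^{-1}\nabla^2f(y)$. Put $\vartheta=0$ for (1.3) and $\vartheta=1$ for (1.4). Interior points $y+u_k$ form the orbit of $y$ exactly when $u=\mathcal R\mathcal N(u)$, where

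$$\mathcal N(u)=\Delta u+Mu-H(y)^{-1}\Big(\nabla f(y+u)+\int_0^1H(y+u+\vartheta s\Delta u)\Delta u\,ds\Big).$$

*Step 1: the nonlinearity is small.* By (2.1) and Lemma 2.3(i), the Taylor series of $H$ and $\nabla f$ at $y$ represent these functions within distance $\frac12$. Thus, for small $u$,

$$\mathcal N(u)=-H(y)^{-1}\nabla f(y)-\sum_{j\ge1}\int_0^1E_j[(u+\vartheta s\Delta u)^j]\Delta u\,ds-B\sum_{j\ge1}G_j[u^j]Bu.$$

Here $E_j$ and $G_j$ are matrix valued $j$-linear maps of norm at most $j+1$. The two factors $B$ in the last sum come from the two seminorms in (2.1).

We have

$$\|u\|_\infty\le\ell[u]_1,\qquad[u]_{1/2}\le\sqrt\ell\,[u]_1,\qquad\|Bu\|_\infty\le\sqrt\ell\,[Bu]_{1/2}.$$

Estimate the first sum in $\|\cdot\|_\infty$ and the second, without its leading $B$, in $[\cdot]_{1/2}$. The terms of index $j$ are then $(j+1)$-linear maps from $\mathcal U$ to $\mathcal F$ of norm at most $(C\ell)^j$. By the consequences of (2.6), the same holds for the analytic norms. So, for small $\epsilon$ and in either pair of norms, $\mathcal N$ is $C\epsilon$-Lipschitz on the ball of radius $\epsilon/\ell$.

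*Step 2: the orbit has small analytic norm.* Take $\epsilon=24n\eta$. If $c_2$ is small, Lemma 2.7 shows that $\mathcal R\mathcal N$ is $\frac12$-Lipschitz on that ball in the analytic norm. Its value at zero has analytic norm at most $6nV(y)\le\epsilon/(4\ell)$. It therefore has a fixed point $u^*$ with $\|u^*\|^\sharp_{\mathcal U}\le\epsilon/(2\ell)$. This fixed point is the orbit, which proves the first claim. Also, $b^*=\Delta u^*+Mu^*$ satisfies $\|b^*\|_\infty^\sharp\le1$.

*Step 3: the algorithm.* Starting from $u^{(0)}=0$, iterate

$$u^{(i+1)}=\mathcal R\,\mathcal I\,\mathcal N(u^{(i)}),$$

where the values of $\mathcal N$ at the interpolation nodes are replaced by rational approximations with error at most $2^{-d}$. Let $\delta_i=\|u^{(i)}-u^*\|_{\mathcal U}$. While $u^{(i)}$ lies in the ball of radius $\epsilon/\ell$, Lemmas 2.7 and 2.8 give

$$\delta_{i+1}\le Cnd^3\epsilon\,\delta_i+26nd\,2^{-d}\le\tfrac12\delta_i+26nd\,2^{-d}.$$

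By the lower bound on $d$, the inequality $\delta_i\le\epsilon/(2\ell)$ persists, so all iterates stay in the ball. After $d$ iterations,

$$|u^{(d)}_\ell-u^*_\ell|\le C\ell nd\,2^{-d}\le\tfrac12\,2^{-d/2}.$$

*Step 4: the cost.* We store only the piecewise polynomial forcing $b$ of each iterate. The value $\mathcal N(u)_k$ depends only on $u_k$ and $u_{k+1}$, with an absolute Lipschitz constant. It is computable by Assumption 2.1(ii), since for $\vartheta=1$ the integral is a difference of two gradients of $F$.

On each piece, the vector $(u_k,b_k,\Delta b_k,\dots,\Delta^db_k)$, with differences taken of the polynomial of that piece, evolves by a fixed rational matrix. This matrix is block bidiagonal, with diagonal blocks $I-M,I,\dots,I$ and identity blocks above them. The blocks of its powers up to $\ell$ have norm at most $(\ell+1)^{d+1}$. Any $u_k$ is therefore obtained by repeated squaring with polynomially many guard bits. Since $H(y)$ has polynomial length, passing between $|\cdot|$ and $\|\cdot\|$ also costs polynomially many bits. □

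### 2.4 Computation of the whole trajectory

**Theorem 2.10.** *Let Assumption 2.1 hold, and let $h,T>0$ be rational of length at most $L$. Each of the following points can be computed within $2^{-p}$ in time polynomial in $L$, $\sigma$, $p$ and, where it occurs, $\log N$:*

(i) *the iterate $x_N$ of (1.3), provided $h\nabla^2f\preceq H$ on $\operatorname{int}K$ and $h(f(x^0)-f^*)\le c_0$;*

(ii) *the point $x(T)$ of (1.2);*

(iii) *the iterate $x_N$ of (1.4), provided $h\nabla^2f\preceq H$ on $\operatorname{int}K$.*

*Proof.* Write "poly" for polynomials in the stated parameters. Convexity gives $f(x^0)-f^*\le2^{L+1}\|\nabla f(x^0)\|$. So we can compute a valid $\Theta\le2^{\rm poly}$, and then $A$ and $\log\Gamma$ are polynomial.

(i) Choose $d$ polynomial, large enough for Theorem 2.9 with $\ell\le N$, and such that

$$CN\Gamma2^{-d/2}\le\min\{c_1/\Theta,\ 1/N,\ 2^{-p-L}\}.$$

We proceed in stages. Suppose we hold $\hat x_k$, whose local distance from $x_k$ is at most this minimum. By Lemmas 2.4 and 2.5, $V(\hat x_k)\le CA/(k+1)$. Put

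$$\ell=\min\{N-k,\ \lfloor\eta(k+1)/(CA)\rfloor\}.$$

If $\ell\ge1$, advance $\ell$ steps by Theorem 2.9. Otherwise take one step directly, to the same accuracy.

Fill each stage with the exact orbit of its initial point. The resulting sequence has at most $N$ errors, each of size $O(2^{-d/2})$. Lemma 2.6 then restores the hypothesis on $\hat x_k$ at the end of each stage.

Every stage but the last multiplies $k+1$ by at least $1+\eta/(2CA)$, so there are polynomially many stages. Lemma 2.6 also gives $\|H(\hat x_k)\|\le2^{\rm poly}$. Hence all the points $\hat x_k$ can be rounded to one fixed polynomial length.

(ii) Along (1.2), $f$ decreases, so the local speed is bounded by Lemma 2.4. Hence $F$ grows at most linearly and the solution exists for all $t\ge0$.

Apply (1.3) with $h=T/N$ and $\omega=2^Lh$. Now $\Theta$, $A$ and $\Gamma$ can be chosen *independently of $N$*. After rescaling time by $h$, both $V$ and $\omega$ are $O(\Theta/N)$ along the solution. In one unit of time the solution moves by $O(\Theta/N)$ in the local norm, and the vector field changes by $O(\Theta^2/N^2)$. So the samples $\hat x_k=x(kh)$ have $\varepsilon\le C\Theta^2/N$ in Lemma 2.6. For a suitable $N=2^{\rm poly}$, the hypotheses of (i) hold and $\|x(T)-x_N\|\le2^{-p-1}$. Part (i) completes the computation.

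(iii) The point $(\nabla F)^{-1}(\theta)$ is the value at time 1 of (1.2) for the linear objective $(\nabla F(x^0)-\theta)^Tx$. It depends $4^L$-Lipschitz continuously on $\theta$, so (ii) computes it in polynomial time. This allows us to execute single steps of (1.4).

The body $K$ contains a ball of radius $2^{-\rm poly}$ about $x^0$. Therefore (2.2) gives

$$\|H(x)\|^{1/2}\le2^{\rm poly}(1+\|\nabla F(x)\|)$$

at every interior point. Put $\theta_k=\nabla F(x_k)$. Since $V_k\le2\Theta$, one step multiplies $1+\|\theta_k\|$ by at most $2^{\rm poly}$. As $k_0$ is polynomial, $\|\theta_k\|$ and $\|H(x_k)\|$ are at most $2^{\rm poly}$ for $k\le k_0$.

In the variable $\theta$, one step has Jacobian $I-h\nabla^2f\,H^{-1}$. Its norm is at most $2^{\rm poly}$ within distance one of these $\theta_k$. The first $\min\{k_0,N\}$ steps can thus be executed directly with polynomially many guard bits. From $k_0$ on, the argument of (i) applies unchanged. □

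## 3 Hardness of the Other Trajectories for Box Constrained Convex Quadratic Programming

We return to (1.1) and fix a rational $\gamma\ge\frac12$. Constants may now depend on $\gamma$, and auxiliary letters are reused. Put

$$g(\xi)=(\xi(1-\xi))^{2\gamma},\qquad\psi(\xi)=\int_{1/2}^\xi\frac{dv}{g(v)},\qquad\phi=\psi^{-1}:R\to(0,1).$$

The function $\phi$ is increasing and 1-Lipschitz. The binomial series and symmetry about $\frac12$ allow $\psi$ to be evaluated in polynomial time. In the coordinates $\theta_i=\psi(x_i)$, system (1.1) becomes

$$\dot\theta=-Q\phi(\theta)-c.\tag{3.1}$$

For large negative $\theta_i$, coordinate $i$ acts like an inactive constraint; see [6] for a related singular limit. We use such constraints as the gates of a circuit. As in [12], geometrically decreasing weights protect the early gates from the later ones. Evaluating a formula along an exponentially long but succinctly described sequence is an idea from path checking [14].

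### 3.1 Record circuits

A *record circuit* defines functions on $[0,1]$ by $Y_0(t)=t$ and

$$Y_i(t)=\max\Big\{0,\ \max_{k\in K_i}\max_{\tau\le t}\ell_k(Y(\tau))\Big\},\qquad\ell_k(y)=\sum_{j<i}a_{kj}y_j-b_k,$$

for $i=1,\dots,m$. The sets $K_i$ are disjoint pairs of indices, the coefficients are integers, and $b_k\ge0$. Set $a_{kj}=0$ for $k\in K_i$ and $j\ge i$, and put $W=2+\sum_k(b_k+\sum_j|a_{kj}|)$. Each $Y_i$ is nondecreasing and $W^i$-Lipschitz, and $Y_i(0)=0$.

**Lemma 3.1.** *From a quantified Boolean formula one can construct, in polynomial time, a record circuit with $Y_m(1)=1$ if the formula is true and $Y_m(1)=0$ otherwise.*

*Proof.* Call an integer affine combination of the $Y_i$ a signal. Given signals $v,v'$, one more gate produces the signal $\max_{\tau\le t}\max\{v(\tau),v'(\tau)\}$: subtract $\max\{v(0),v'(0)\}$ from both inputs and add it to the output. Let $G$ be an integer Lipschitz bound for the inputs. Adding $Gt$ to both inputs and subtracting it from the output gives the pointwise maximum. Pointwise minima follow.

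Let the formula be $\mathsf Q_r\xi_r\cdots\mathsf Q_1\xi_1\,\varphi$, with $r\ge1$. Put $J=(2^r-1)t$, and call $t$ a grid point if $J$ is an integer. Applying the folds $v\mapsto\min\{v,2^l-v\}$, $l=r+1,\dots,1$, to $2J$ produces the signal $v^\circ=2\operatorname{dist}(J,\mathbb Z)$. Let $\mathrm{PM}[v]$ be the running maximum of $v-Gv^\circ$. At a grid point, it equals the maximum of $v$ over the grid points up to and including that point.

Put $\rho_r=J$ and define

$$\xi_l=\min\{1,\max\{0,\rho_l-2^{l-1}+1\}\},\qquad\rho_{l-1}=\rho_l-2^{l-1}\xi_l,\qquad\pi_l=\max\{0,\rho_l-2^l+2\}.$$

On the grid, $\xi_l$ is the $l$th binary digit of $J$ and $\rho_l=J\bmod2^l$. The signal $\pi_l$ indicates the last point of each block of length $2^l$.

Evaluate $\varphi$ on these digits with $\max$, $\min$ and $v\mapsto1-v$, obtaining $v_0$. For a signal $v$ with values in $\{0,1\}$ on the grid, define

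$$O_l[v]=\mathrm{PM}\big[J-\rho_l+\min\{\pi_{l-1},v\}\big]-(J-\rho_l).$$

The term $J-\rho_l$ makes earlier blocks irrelevant. So $O_l[v]$ has values in $\{0,1\}$ on the grid, and at the end of a block it is the disjunction of the values of $v$ at the ends of the two half blocks.

Put $v_l=O_l[v_{l-1}]$ if $\mathsf Q_l=\exists$, and $v_l=1-O_l[1-v_{l-1}]$ otherwise. By induction, at the end of each block of length $2^l$, $v_l$ is the truth value of the formula with its $l$ innermost quantifiers. The signal $\mathrm{PM}[\min\{\pi_r,v_r\}]$ vanishes at $t=0$, so it is itself a gate. We take it as $Y_m$.

There are polynomially many operations, and each multiplies the bounds on the signals and their Lipschitz constants by at most $2^{O(r)}$. All coefficients therefore have polynomial length. □

### 3.2 Simulation of a circuit by trajectory (1.1)

**Lemma 3.2.** *From a record circuit with $Y_m(1)\in\{0,1\}$ one can compute, in polynomial time, rational $Q\succeq0$, $c$, $x^0$ and $\Lambda_*>0$ such that a designated coordinate $x_*$ of (1.1) satisfies*

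$$(2Y_m(1)-1)\,\psi(x_*(1))\ge\Lambda_*/4.$$

*If $\gamma\ne1$, then $x^0=e/2$. If $\gamma\ge1$, then $\Lambda_*\ge4\psi(7/8)$.*

*Proof.* Assume first that $\gamma\ne1$. Let $R=(C'W^{m+1})^2$, where $C'$ is a sufficiently large integer constant.

*Step 1: the scales.* Given a rational $\beta\in(0,\frac14]$, compute a rational $\Omega$ with $|\psi(\beta)|\le\Omega\le(1+1/R)|\psi(\beta)|$, and put $\chi=\Omega\beta$. Then

$$\Omega\ge\beta/g(2\beta)\ge4^{-\gamma}\beta/g(\beta).\tag{3.2}$$

We need $\beta$ and $\Lambda$ such that

$$\Lambda\ge\chi,\qquad(\Lambda/\chi)\,\phi(-\Lambda R^{-m-1})\le R^{-m-2}.\tag{3.3}$$

With $\alpha=\max\{\gamma,2\gamma-1\}$, integration gives $|\psi(\xi)|\le C\xi^{-\alpha}$ for $\xi\le\frac12$. Hence $\phi(-s)\le Cs^{-1/\alpha}$ for $s>0$. Let $J$ be a large integer constant.

- If $\gamma<1$, take $\beta=\frac14$ and $\Lambda=R^{J(m+2)}$. Then (3.3) holds because $\alpha<1$.
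- If $\gamma>1$, take $\beta=R^{-J(m+2)}$ and $\Lambda=\chi$. By (3.2), $\chi\ge4^{-\gamma}\beta^{2-2\gamma}$, and (3.3) holds again.

For $0\le i\le m$ put

$$\Lambda_i=\Lambda R^{-i},\qquad\mu_i=\chi R^{-2i-1},\qquad\rho_i=\Lambda_i/\mu_i,\qquad\Lambda_*=\mu_m/R.$$

Thus $\rho_0\ge R$ and $\rho_i=R\rho_{i-1}$. If $\gamma>1$ and $J$ is large, then $\Lambda_*\ge4\psi(7/8)$.

*Step 2: the quadratic program.* Introduce auxiliary variables $w=(\kappa,y_1,\dots,y_m)$ and the slacks

$$s_k=y_i-a_{k0}t-\sum_{j\ge1}a_{kj}y_j+b_k\kappa\qquad(k\in K_i).$$

The variable $\kappa$ will supply the constant 1. Define $n=2m+2$ coordinates by

$$\theta_\circ=-\Omega\kappa,\qquad\theta_k=-\Lambda_is_k\ \ (k\in K_i),\qquad\theta_*=\Lambda_*(y_m-t/2),$$

and write these formulas as $\theta=-Ew-td$. Let $w$ solve

$$diag(\mu)\,\dot w=E^T(\phi(\theta)-\beta e_\circ),\qquad w(0)=0,$$

where $e_\circ$ is a coordinate vector. Then $\theta(0)=0$, and $\theta$ solves (3.1) with

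$$Q=E\,diag(\mu)^{-1}E^T\succeq0,\qquad c=d-\beta Qe_\circ.$$

With $p_k=\Lambda_i\phi(-\Lambda_is_k)\in(0,\Lambda_i)$ for $k\in K_i$, the auxiliary system reads

$$\dot\kappa=R\Big(\frac{\phi(-\Omega\kappa)}\beta-1\Big)+\frac1{\mu_0}\sum_kb_kp_k,\qquad\mu_i\dot y_i=\sum_{k\in K_i}p_k-\sum_ka_{ki}p_k-\mathbf 1_{i=m}\Lambda_*x_*.\tag{3.4}$$

*Step 3: the slacks stay nonnegative.* By (3.4), $|\dot y_j|\le3\rho_j$ and $\dot\kappa\ge-R$. If $k\in K_i$ and $s_k\le0$, then $p_k\ge\Lambda_i/2$, and so

$$\dot s_k\ge\rho_i\Big(\frac12-\frac{W+1}R\Big)-3W\rho_{i-1}>0.$$

Hence $s_k\ge0$ at all times.

*Step 4: the unwanted forces are small.* Put $t_1=R^{-1/2}$, $u_0(t)=\max\{0,t-t_1\}$, and

$$u_i(t)=\frac1{\mu_i}\sum_{k\in K_i}\int_0^tp_k\mathbf 1_{\{s_k\le1/R\}}\,d\tau\qquad(1\le i\le m).$$

Work on the largest interval $[0,t^*]\subseteq[0,1]$ on which all $u_i\le W^m+1$. If $k\in K_i$ and $s_k>1/R$, then (3.3) gives $p_k\le\mu_i/R$. Therefore $\int_0^{t^*}p_k\le(W^m+2)\mu_i$. Since $\mu_{i+1}=\mu_i/R^2$, (3.4) yields

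$$|y_i-u_i|\le4/R,\qquad\mu_0^{-1}\int_0^{t^*}\sum_kb_kp_k\le1/R.$$

Let $\bar\kappa$ solve the first equation of (3.4) without its last term, with $\bar\kappa(0)=0$. The remaining right-hand side is decreasing in $\kappa$, so $\bar\kappa\le\kappa\le\bar\kappa+1/R$. The function $\bar\kappa$ increases towards $\kappa^*=|\psi(\beta)|/\Omega\in[1-1/R,1]$. Since $\phi'=g(\phi)\ge g(\beta)$ on the relevant range, (3.2) gives $\dot{\bar\kappa}\ge4^{-\gamma}R(\kappa^*-\bar\kappa)$. Thus $\kappa\ge0$ throughout, and $|\kappa-1|\le CR^{-1/2}$ for $t\ge t_1$.

With $\delta=CWR^{-1/2}$, these estimates and Step 3 imply the following for $k\in K_i$:

- (A) if $t\ge t_1$, then $u_i\ge\ell_k(u)-\delta$;
- (B) if $t\ge t_1$ and $s_k\le1/R$, then $u_i\le\ell_k(u)+\delta$;
- (C) if $t<t_1$ and $s_k\le1/R$, then $u_i\le W\max_{j<i}u_j+\delta$.

*Step 5: the circuit is followed.* Let $\varepsilon_i$ be the maximum of $|u_j-Y_j(u_0)|$ over $j\le i$ and $[0,t^*]$, so that $\varepsilon_0=0$. The function $u_i$ grows only when $s_k\le1/R$ for some $k\in K_i$. At such times, (B) and (C) give

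$$u_i\le Y_i(u_0)+W\varepsilon_{i-1}+\delta.$$

The right-hand side is nonnegative and nondecreasing, so this holds at all times. Conversely, $u_i$ is nonnegative and nondecreasing, so (A) gives $u_i\ge Y_i(u_0)-W\varepsilon_{i-1}-\delta$.

Hence $\varepsilon_i\le W\varepsilon_{i-1}+\delta$, and $\varepsilon_m\le W^m\delta\le\frac1{10}$. It follows that $t^*=1$ and

$$|y_m(1)-Y_m(1)|\le4/R+\tfrac1{10}+W^mt_1\le\tfrac14.$$

By the definition of $\theta_*$, this proves the lemma for $\gamma\ne1$.

*Step 6: the case $\gamma=1$.* Take $\Lambda=\chi=R^{J(m+2)}$, which satisfies (3.3) and makes $\Lambda_*$ large. Delete $\kappa$ and $\theta_\circ$. Replace $b_k\kappa$ by a constant $b_k'\in[b_k,b_k+1/R]$ such that $x_k^0=\phi(-\Lambda_ib_k')$ is rational of polynomial length. Such a value can be found by bisection, because for $\gamma=1$ the admissible interval for $x_k^0$ has length at least $2^{-\rm poly}$. Put $x_*^0=\frac12$. Then $\theta=\theta(0)-Ew-td$ solves (3.1) with $c=d$, and Steps 3–5 apply with the estimates on $\kappa$ omitted. □

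### 3.3 The dichotomy

The *tracking problem* is to compute $x(T)$ in (1.1) within $2^{-p}$, given rational $Q\succeq0$, $c$, $x^0$, $T$ in binary and $p$ in unary.

**Theorem 3.3.** *Fix a rational $\gamma\ge\frac12$. The tracking problem can be solved in polynomial space. Moreover:*

(i) *if $\gamma=1$ and $x^0=e/2$, it can be solved in polynomial time;*

(ii) *if $\gamma\ne1$, it is PSPACE-hard, even for $x^0=e/2$;*

(iii) *if $\gamma=1$ and $x^0$ is arbitrary, it is PSPACE-hard.*

*In (iii), and in (ii) for $\gamma>1$, hardness holds already at accuracy $\frac14$. The hardness statements also hold for the $N$th iterate of (1.3) and (1.4), with $f=q$, $H=diag(1/g(x_i))$, $h=1/N$ and $N$ in binary.*

*Proof.* Part (i) follows from Theorem 2.10 and Example 2.2.

Deciding quantified Boolean formulas is PSPACE-complete [20]. By Lemmas 3.1 and 3.2, the truth value is given by the sign of $x_*(1)-\frac12$. This number has modulus at least $2^{-\rm poly}$, and at least $\frac38$ when $\gamma\ge1$. This proves (ii), (iii) and the claim on accuracy.

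For the remaining claims, we may take $T=1$ by scaling $Q$ and $c$. Suppose that

$$\hat\theta(t)=\theta(0)-\int_0^t(Q\hat x+c)\,d\tau+r(t),\qquad\hat x=\phi(\hat\theta),\qquad\|r(t)\|\le\varepsilon.$$

Put $z(t)=\int_0^t(\hat x-x)\,d\tau$, so that $\hat\theta-\theta=r-Qz$. Since $\phi$ is increasing and 1-Lipschitz,

$$\int_0^1\|\dot z\|^2\le\int_0^1\dot z^T(r-Qz)\le\varepsilon\int_0^1\|\dot z\|.$$

Hence $\|z(1)\|\le\varepsilon$ and $\|\hat x(1)-x(1)\|\le(1+\|Q\|)\varepsilon$.

The function $g$ is Lipschitz and vanishes at the bounds. So, for $N\ge2^{\rm poly}$, both schemes stay interior and satisfy

$$\psi(x_{k+1})=\psi(x_k)-h\nabla q(x_k)+O(2^{\rm poly}h^2).$$

Linear interpolation in $\theta$ then gives $\varepsilon\le2^{\rm poly}/N$. Thus some $N$ of polynomial length brings $x_N$ within the required distance of $x(1)$, which transfers the hardness. Finally, running (1.4) in the variable $\theta$, rounded to polynomially many bits, solves the tracking problem in polynomial space. □

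## 4 Conclusions

All the trajectories (1.1) converge to optimal solutions, but they differ in computational complexity. From the centre of the box, the affine scaling trajectory can be evaluated at exponentially distant times in polynomial time, while every other rational exponent can encode polynomial space computations. Under the hypotheses of Theorem 2.10, the same shortcut is available for the Euler scheme and for mirror descent, on more general domains and for nonquadratic objectives.

We have not optimized the degree of the polynomial and make no claim of practical efficiency. Unbounded domains and line searches are not covered. It also remains open whether the short step condition in Theorem 2.10(i) can be removed, as it is for mirror descent.
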